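# Capacity Violation 2 Is the Threshold for the k-Median Relaxation and Its Low-Level Lasserre Lifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Chuzhoy and Rabani approximate k-median with non-uniform soft capacities to within a constant factor of the natural LP bound, exceeding the capacities by a factor of 50. We determine how far this violation can be reduced against that bound and its low-level Lasserre lifts. For every fixed γ < 2, the integrality gap is still unbounded after Ω(log n) levels of the Lasserre hierarchy, even if capacities are uniform and soft and may be exceeded by a factor of γ. At γ = 2 no lifting is needed: the natural LP has gap at most 83, even for non-uniform hard capacities. This settles a question of Byrka, Fleszar, Rybicki and Spoerhase.

We also consider clients that carry weights in the objective but still use one unit of capacity each. Here the gap is unbounded after Ω(log n) levels for every fixed violation factor.

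## 1 Introduction

An instance of *capacitated k-median* consists of clients $C$, facilities $F$ with integer capacities $u(i)$, a metric $d$ on the $n$ points of $C\cup F$, and an integer $k$. One opens at most $k$ facilities and assigns each client to one of them, respecting the capacities and minimizing the total distance. Capacities are *soft* if a facility may be opened several times, each copy counting towards $k$, and *hard* otherwise. In *capacitated facility location* the bound $k$ is replaced by opening costs. A solution is *γ-feasible* if each open facility $i$ serves at most $\gamma u(i)$ clients.

Charikar, Guha, Tardos and Shmoys [4] obtained a constant approximation with γ = 3 for uniform soft capacities. Chuzhoy and Rabani [5] were the first to handle non-uniform capacities. For soft capacities they find a 50-feasible solution of cost at most 40 times the optimum, by combining a primal-dual facility location algorithm with the Lagrangian method of [9]. Their lower bound on the optimum comes from a relaxation that is equivalent to the natural LP. A folklore example shows that this LP has unbounded gap for every γ < 2. It supports γ = 2 + ε for uniform capacities [2, 15] and γ = 3 + ε in general [2], at a cost ratio that grows as ε tends to 0. Byrka, Fleszar, Rybicki and Spoerhase [2] asked where between 2 and 3 the barrier lies for non-uniform capacities.

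Following Li [16, 17], violation 1 + ε has been reached with exponentially large relaxations, used in a round-or-cut scheme [3, 7, 6]. It is natural to ask whether a few levels of lift-and-project would do as well. An, Bhaskara and Svensson [1] raised this question for capacitated location problems in general. The closest lower bound we know is by Kolliopoulos and Moysoglou [10], who show that capacitated facility location has unbounded gap after a number of Sherali–Adams levels linear in $|F|$. Their gap disappears under any constant violation γ > 1, and their result does not cover the Lasserre hierarchy.

We show that the barrier is exactly 2, and that it stays there for logarithmically many levels. For every fixed γ < 2 we construct instances with uniform capacities on which level Ω(log n) of the Lasserre hierarchy has value 0, while every γ-feasible solution has positive cost (Theorem 8). Conversely, we round the unlifted LP to a 2-feasible solution at 83 times its cost, for arbitrary hard capacities (Theorem 14).

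The same construction shows that two features of [5] are needed against these relaxations. Their facility location guarantee, which pays opening costs with factor 1, is impossible for γ < 2. It is also impossible for every γ if capacities are hard and opening costs are non-uniform (Corollary 6). Their k-median analysis charges the rerouting of some clients to other clients. No constant violation allows a client-by-client guarantee instead (Theorem 9).

The lower bound uses symmetrization [18] and polynomial interpolation. It is in the spirit of the sum-of-squares lower bounds for knapsack [8, 11, 12], especially [11], where a little mass is placed on a few Hamming layers. The additional work is to handle the assignment variables, so that the gap survives violation, and to join many gadgets under one cardinality constraint. The rounding uses the clustering of [4], the single-demand instances of [14, 2], and a routing tree as in [2]. It differs from [2] in choosing the facilities to save by a minimum-cost matching.

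Our lower bounds are integrality gaps, not hardness results. They concern lifts of the compact LP below, and say nothing about arbitrary extended formulations. We do not know whether the logarithmic number of levels is optimal.

## 2 Preliminaries

The natural relaxation, denoted (P), is

$$
\begin{array}{lll}
\text{minimize} & \sum_{i,j} d(i,j)x_{ij} & \\
\text{s.t.} & \sum_i x_{ij}=1 & \forall j\in C\\
& 0\le x_{ij}\le y_i\le 1 & \forall i\in F,\ j\in C\\
& \sum_j x_{ij}\le u(i)y_i & \forall i\in F\\
& \sum_i y_i\le k. &
\end{array}
$$

Soft capacities are modeled by listing many copies of each facility. For facility location we drop the last constraint and add $\sum_i f_iy_i$ to the objective. As in [5], $\Phi$ and $\Psi$ denote the connection cost and the opening cost of a solution.

The relaxation of [5] has a variable for each *star*, which is a facility $i$ with at most $u(i)$ clients. It has the same value as (P) with soft capacities. Indeed, for $y_i>0$ the vector $(x_{ij}/y_i)_j$ lies in the integral polytope $\{v\in[0,1]^C:\sum_jv_j\le u(i)\}$ and so decomposes into stars. The other direction is immediate.

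A *level-$t$ solution* of the Lasserre hierarchy [13] is a linear functional $E$ on polynomials of degree at most $2t+2$ in the 0/1 variables $(x,y)$, such that:

1. $E[1]=1$, and $E[q^2]\ge0$ whenever $\deg q\le t+1$.
2. $E[gq^2]\ge0$ for each inequality $g\ge0$ of (P), whenever $\deg q\le t$.
3. $E[(\sum_ix_{ij}-1)p]=0$ for each $j$, whenever $\deg p\le 2t+1$.

Let $z_t$ be the minimum of $E$ applied to the objective. A product of at most $t$ literals equals its own square, so this relaxation is at least as strong as level $t$ of Sherali–Adams. A level-$t$ solution remains one when further copies of facilities are added with all their variables set to 0.

We allow distinct points to be at distance 0. Replacing these distances by a tiny positive number leaves the gaps arbitrarily large.

## 3 Facility Location

In this section we construct a gadget that needs two facilities, and a level-$t$ solution that opens fewer than two on average. Section 4 uses it for the k-median problem.

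Fix $t\ge1$ and put $\Delta=2t+2$. Given integers $u_0,u_1\ge\Delta+2$, define

$$
D=u_0+u_1-\Delta-2,\qquad K=\left\lceil(\Delta+1)\left(\frac{2eD}{\Delta}\right)^{\Delta}\right\rceil,\qquad \delta=\frac1{8KD},\qquad \Lambda=\frac{2^{\Delta-1}}{\delta}.
$$

Note that $D\ge\max\{u_0,u_1\}$. The gadget has $D$ clients, one *anchor* facility of capacity $u_0$, and a *pool* of $Q=(\Delta-1)\Lambda$ facilities of capacity $u_1$. Let $N=\sum_iy_i$.

For $1\le m\le Q$ and $0\le r\le D$, define a distribution $P_{m,r}$ on 0/1 points as follows. Open the anchor and a uniformly random set of $m$ pool facilities. Choose one of these $m$ uniformly, and assign to it a uniformly random set of $r$ clients. Assign the remaining clients to the anchor. Let $P_{0,0}$ be the point where only the anchor is open and it serves all clients. These points satisfy the assignment equalities and $x_{ij}\le y_i$, but may violate capacities. We write $P[p]$ for the expectation of $p$ under $P$.

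Let $R=\{u_1-\Delta-1,\dots,u_1-1\}$. For $m\ge1$, let $P_m$ be the average of $P_{m,r}$ over $r\in R$. Under $P_m$ the anchor serves at most $u_0-1$ clients, and each pool facility serves at most $u_1-1$. Hence

$$
g_i:=u(i)y_i-\sum_jx_{ij}\ \ge\ y_i\qquad\text{on the support of }P_m. \tag{1}
$$

Our functional will be a genuine distribution $\mu$ plus the correction $\delta(P_{0,0}-P_{1,0})$. The correction closes an idle pool facility, and so saves $\delta$ facilities without changing the assignments. The next claims show that $\mu$ can hide this correction from low-degree polynomials. In Claims 1–4, $p$ is a polynomial of degree at most $\Delta$ that is non-negative on all 0/1 points, and $h(m)=P_{m,0}[p]$.

**Claim 1.** The function $h$ agrees on $\{0,\dots,Q\}$ with a polynomial of degree at most $\Delta$. For fixed $m\ge1$, the same holds for $r\mapsto P_{m,r}[p]$ on $\{0,\dots,D\}$.

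**Proof:** For a uniformly random $r$-subset of a $D$-set, the product of $a$ distinct membership indicators has expectation
$$\frac{r(r-1)\cdots(r-a+1)}{D(D-1)\cdots(D-a+1)},$$
which is a polynomial of degree $a$ in $r$. Once the open facilities and the chosen one are fixed, each variable is an affine function of the indicators of the $r$ clients. This gives the second statement. When $r=0$, the $x$-variables are constant and the pool variables indicate a random $m$-subset. This gives the first. □

**Claim 2.** For every $m\ge1$, $\ h(m)\le K\cdot P_m[p]$.

**Proof:** Interpolate $r\mapsto P_{m,r}[p]$ at the $\Delta+1$ consecutive points of $R\subseteq[1,D]$, and evaluate at 0. For $0\le a\le\Delta$, the Lagrange coefficient of the $a$-th point has absolute value at most
$$\frac{D^\Delta}{a!(\Delta-a)!}\le\frac{(2D)^\Delta}{\Delta!}\le\left(\frac{2eD}{\Delta}\right)^\Delta\le\frac K{\Delta+1}.$$
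All the interpolated values are non-negative, so the claim follows. □

For $1\le a\le\Delta-1$, put $\omega_a=4\binom{\Delta-1}{a}/(a\Lambda)^2$. By the choice of $\Lambda$,

$$
\sum_a\omega_a\cdot a\Lambda\ \le\ \frac{4\cdot2^{\Delta-1}}{\Lambda}=4\delta. \tag{2}
$$

**Claim 3.** $h(0)\le4h(1)+\sum_a\omega_ah(a\Lambda)$.

**Proof:** Interpolate $h$ at the $\Delta+1$ points $1,2,\Lambda,2\Lambda,\dots,(\Delta-1)\Lambda$, and evaluate at 0. Note that $\Lambda\ge2\Delta+1$. The coefficient of $h(1)$ is
$$2\prod_a\frac{a\Lambda}{a\Lambda-1}\le2e^{(\Delta-1)/(\Lambda-1)}<4.$$
The coefficient of $h(2)$ is $-\prod_a\frac{a\Lambda}{a\Lambda-2}$. It is negative and $h(2)\ge0$, so this term can be dropped. The coefficient of $h(a\Lambda)$ has absolute value
$$\frac2{(a\Lambda-1)(a\Lambda-2)}\prod_{b\ne a}\frac b{|b-a|}=\frac{2\binom{\Delta-1}a}{(a\Lambda-1)(a\Lambda-2)}\le\omega_a.\qquad\square$$

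Define
$$\mu=\Big(1-\sum_a\frac{\omega_a}8\Big)P_1+\sum_a\frac{\omega_a}8P_{a\Lambda}.$$
By (2), $\mu$ is a probability distribution, the coefficient of $P_1$ is at least $1/2$, and $\mu[N]\le2+\delta/2$.

**Claim 4.** $\mu[p]\ge\delta D\cdot\max\{h(0),h(1)\}$.

**Proof:** By Claim 2,
$$\mu[p]\ge\frac18\Big(4P_1[p]+\sum_a\omega_aP_{a\Lambda}[p]\Big)\ge\frac1{8K}\Big(4h(1)+\sum_a\omega_ah(a\Lambda)\Big).$$
The last bracket is at least $h(1)$, and by Claim 3 it is at least $h(0)$. Finally, $1/(8K)=\delta D$. □

We can now state the main lemma of this section.

**Lemma 5.** The functional $E=\mu+\delta(P_{0,0}-P_{1,0})$ is a level-$t$ solution of (P) without the cardinality constraint. Moreover:

(a) $E[p]\ge0$ for every $p$ of degree at most $\Delta$ that is non-negative on all 0/1 points.

(b) $E[N]\le2-\delta/2$.

(c) $E$ assigns at most $u_0-1$ clients to the anchor in expectation.

**Proof:** Clearly $E[1]=1$. For (a), Claim 4 gives $E[p]\ge\mu[p]-\delta h(1)\ge0$. In particular, $E[q^2]\ge0$ when $\deg q\le t+1$.

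The assignment equalities hold at every point in the support of $E$. If $g$ is one of $x_{ij}$, $y_i-x_{ij}$ and $1-y_i$, then $g$ is 0/1-valued on this support. Thus $E[gq^2]=E[(gq)^2]\ge0$ when $\deg q\le t$.

Now consider a capacity constraint $g_i\ge0$. Let $\deg q\le t$, and put $p=y_iq^2$. By (1), $\mu[g_iq^2]\ge\mu[p]$. On the supports of $P_{0,0}$ and $P_{1,0}$ we have $g_i=cy_i$, where $c=u_0-D$ for the anchor and $c=u_1$ for a pool facility. In both cases $|c|\le D$. By Claim 4,
$$E[g_iq^2]\ge\mu[p]-\delta D\,|h(0)-h(1)|\ge0.$$

For (b), $E[N]=\mu[N]+\delta(1-2)\le2-\delta/2$. For (c), the correction does not change the expectation of any $x_{ij}$. □

We use two choices of parameters.

- The *uniform gadget*, for $1\le\gamma<2$, has $u_0=u_1=u=\lfloor(\Delta+2)/(2-\gamma)\rfloor+1$. Then $D=2u-\Delta-2>\gamma u$, and $D/\Delta=O(1/(2-\gamma))$.
- The *skewed gadget*, for any $\gamma\ge1$, has $u_0=\Delta+2$ and $u_1=\lfloor\gamma(\Delta+3)\rfloor+1$. Then $D=u_1>\gamma(u_0+1)$, and $D/\Delta=O(\gamma)$.

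For soft capacities, Lemma 6 of [5] gives a 5-feasible solution for which $\Phi+4\Psi$ is at most 4 times the LP value. The gadgets limit every guarantee of this form.

**Corollary 6.** Let $t\ge1$. In each of the following cases there is a facility location instance in which no γ-feasible solution satisfies $\Phi+\beta\Psi\le\beta z_t$, for any $\beta>0$:

(i) $\gamma<2$, with uniform soft capacities and uniform opening costs;

(ii) any $\gamma\ge1$, with non-uniform hard capacities and opening costs in $\{0,1\}$.

**Proof:** Let all distances be 0. For (i), take the uniform gadget with unit opening costs. Then $z_t\le2-\delta/2$, whereas $\Psi\ge2$. For (ii), take the skewed gadget, with a free anchor and unit costs in the pool. Then $z_t\le1-\delta/2$, whereas $\Psi\ge1$. □

## 4 k-Median

Put $B=Q+1$, and take $M$ disjoint copies of a gadget, where
$$M=t\left(\frac{8B}{\delta}\right)^2,\qquad k=\left(2-\frac\delta4\right)M.$$
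Both numbers are integers. Set $x_{ij}=0$ whenever $i$ and $j$ lie in different copies. Let $E^*$ be the product of the $M$ functionals of Lemma 5.

**Lemma 7.** $E^*$ is a level-$t$ solution of (P), including the constraint $\sum_iy_i\le k$.

**Proof:** Let $V_s$ be the space of polynomials of degree at most $s$ in the variables of one gadget. Every polynomial of total degree at most $s$ lies in $V_s^{\otimes M}$. By Lemma 5, the form $(p,q)\mapsto E[pq]$ is positive semidefinite on $V_{t+1}$. So is the form $(p,q)\mapsto E[gpq]$ on $V_t$, for each inequality $g$ of the gadget. A tensor product of positive semidefinite forms is positive semidefinite. Inequalities that involve a variable between two copies reduce to $0\ge0$ or $y_i\ge0$, and the equalities hold pointwise. This verifies all conditions except the cardinality constraint.

On $V_t^{\otimes M}$ write $\|q\|^2=E^*[q^2]$. Let $\nu=E[N]$. Let $X_a=N_a-\nu$, where $N_a$ counts the open facilities in copy $a$. Since $N_a$ and $\nu$ lie in $[0,B]$, both $B+X_a$ and $B-X_a$ are non-negative on 0/1 points. By Lemma 5(a) and tensoring, the forms $E^*[(B\pm X_a)pq]$ are positive semidefinite on $V_t^{\otimes M}$. Therefore

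$$
|E^*[X_apq]|\le B\|p\|\|q\|\qquad\text{for all }p,q\in V_t^{\otimes M}. \tag{3}
$$

Now let $q$ have total degree at most $t$. Each of its monomials is a product of factors from at most $t$ copies. Write each such factor $f$ as $E[f]+(f-E[f])$ and expand. This gives $q=\sum_{|T|\le t}q_T$, where $q_T$ is a sum of products of mean-zero factors, one from each copy in $T$. The $q_T$ are pairwise orthogonal under $E^*$.

Put $q_a=\sum_{T\ni a}q_T$ and $\bar q_a=q-q_a$. By orthogonality,
$$\|\bar q_a\|\le\|q\|,\qquad\sum_a\|q_a\|^2=\sum_T|T|\,\|q_T\|^2\le t\|q\|^2.$$
As $\bar q_a$ does not depend on copy $a$, we have $E^*[X_a\bar q_a^2]=0$. Hence, by (3),
$$E^*[X_aq^2]=E^*[X_aq_a(q+\bar q_a)]\le2B\|q_a\|\|q\|.$$
Summing over $a$ and using Cauchy–Schwarz,
$$\sum_aE^*[X_aq^2]\le2B\sqrt{tM}\,\|q\|^2=\frac{\delta M}4\|q\|^2.$$
By Lemma 5(b), $k-\nu M\ge\delta M/4$. We conclude that
$$E^*\Big[\Big(k-\sum_aN_a\Big)q^2\Big]=(k-\nu M)\|q\|^2-\sum_aE^*[X_aq^2]\ge0.\qquad\square$$

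From the definitions, $1/\delta$, $B$, $D$ and $M$ are all at most $(2D/\Delta)^{O(\Delta)}$. Also, $(1+\delta/8)k<2M$. We obtain the main lower bound.

**Theorem 8.** There is an absolute constant $c$ with the following property. Let $1\le\gamma<2$ and $t\ge1$, and put $L=(2/(2-\gamma))^{ct}$. There is a feasible k-median instance with uniform capacities and $n\le L$ points on which $z_t=0$, while every γ-feasible solution costs at least 1. This holds even if the solution may open copies, and may open $(1+1/L)k$ facilities. In particular, for fixed $\gamma<2$ the gap is unbounded at level $\Omega(\log n)$.

**Proof:** Use the uniform gadget. Let distances be 0 within a copy and 1 between copies. By Lemma 7, $z_t=0$. The instance is feasible, because $\delta u\le1$ implies $ku\ge M(2u-\Delta-2)=MD$.

A solution with fewer than $2M$ facilities opens at most one in some copy. That copy has $D>\gamma u$ clients, so one of them is served elsewhere, at cost 1. The bounds on $n$ and on the number of facilities follow from the estimates above, since $D/\Delta=O(1/(2-\gamma))$. □

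In the *weighted* problem, client $j$ has a weight $w_j$ and the objective is $\sum_{i,j}w_jd(i,j)x_{ij}$. Each client still uses one unit of capacity.

**Theorem 9.** For every $\gamma\ge1$, $\beta\ge1$ and $t\ge1$ there is a feasible weighted instance, with $n\le(2\gamma)^{O(t)}$ points, on which every γ-feasible solution with at most $k$ facilities costs more than $\beta z_t$. The instance has two distinct capacities and two distinct weights, and the solution may open copies.

**Proof:** Use the skewed gadget, and fix $H>\beta(\Delta+1)M$. The existing clients have weight 1. Add to each copy a *heavy* client of weight $H$, and raise the capacity of the anchor by one. Place the heavy client and the anchor at one point. Place the pool and the other clients at a second point, at distance 1 from the first. Different copies are at distance $H$. The instance is feasible, since $kD\ge M(D+1)$.

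Extend $E^*$ by always assigning each heavy client to its anchor. The anchor is open throughout the support of $E^*$, so this is still a level-$t$ solution. By Lemma 5(c), $z_t\le(\Delta+1)M$.

Any solution with at most $k$ facilities opens at most one in some copy. If the anchor of that copy is closed, its heavy client pays at least $H$. If it is open, it serves at most $\gamma(u_0+1)<D$ clients. Then some client leaves the copy and pays at least $H$. □

Suppose a rounding procedure bounded the expected distance of each client by $\beta$ times that client's own fractional distance. It would then preserve the weighted objective up to a factor of $\beta$, for all weights. Theorem 9 rules out such a procedure for any constant violation and any constant level.

## 5 Rounding

In this section we show that the condition $\gamma<2$ in Theorem 8 is tight. Let $(x,y)$ be a feasible solution of (P). Put
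$$c_j=\sum_id(i,j)x_{ij},\qquad Z=\sum_jc_j,\qquad\ell_i=\sum_jx_{ij}.$$
It suffices to open at most $k$ facilities and exhibit a cheap fractional assignment within the capacities $2u(i)$. Since these capacities are integers, a minimum-cost flow then gives an integral assignment of no larger cost. The rounding has two phases.

**Phase 1.**

We gather the demand at well-separated centers. Scan the clients by non-decreasing $c_j$. Make $j$ a *center* unless some earlier center is within distance $6c_j$ of it. Thus every client $j$ has a center $\sigma(j)$ with $d(j,\sigma(j))\le6c_j$ and $c_{\sigma(j)}\le c_j$. Any two centers $v,w$ satisfy $d(v,w)>6\max\{c_v,c_w\}$.

Assign each facility $i$ to a nearest center, and let $\rho_i$ be its distance to that center. Let $U_v$ be the set of facilities assigned to $v$, and put
$$Y_v=\sum_{i\in U_v}y_i,\qquad W_v=\sum_{i\in U_v}\ell_i,\qquad b_v=\sum_{i\in U_v}\ell_i\rho_i.$$
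Since $\rho_i\le d(i,j)+6c_j$ for all $j$, we have $\sum_vb_v\le7Z$. Move $x_{ij}$ units of demand from $j$ through $i$ to the center of $i$. This costs at most $8Z$, and leaves $W_v$ units at each center $v$.

Call $v$ *light* if $Y_v<1$. In that case there is another center, and we let $R_v$ be the distance from $v$ to the nearest one.

**Claim 10.** Every center has $W_v>0$, and every light center has $1-Y_v<1/3$. Moreover,
$$\sum_{v\text{ light}}(1-Y_v)W_vR_v\le\tfrac{14}3Z.$$

**Proof:** The claim is trivial if there is only one center. Otherwise define $R_v$ as above for every center. Facilities outside $U_v$ are at distance at least $R_v/2$ from $v$. Hence
$$\sum_{i\notin U_v}x_{iv}\le 2c_v/R_v<1/3.$$
This gives $W_v>0$ and $1-Y_v\le2c_v/R_v<1/3$.

Let $v$ be light, let $i\in U_v$, and let $j$ be any client. If $\sigma(j)=v$, then $(1-Y_v)R_v\le2c_v\le2c_j$. Otherwise,
$$R_v\le d(v,\sigma(j))\le2d(i,\sigma(j))\le2d(i,j)+12c_j.$$
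In both cases $(1-Y_v)R_v\le\frac23d(i,j)+4c_j$. Multiply by $x_{ij}$ and sum. □

**Claim 11.** Let $U$ be a union of sets $U_v$, with totals $Y$, $W$ and $b$. Let $m\ge1$ be an integer, let $\tau\ge1$, and suppose that $\frac\tau2\max\{1,Y/m\}\le\theta<1$. Then we can find at most $m$ facilities in $U$ whose doubled capacities sum to at least $\tau W$, and each of which has $\rho_i\le b/((1-\theta)W)$. Hence sending up to $\tau W$ units to these facilities from their own centers costs at most $\tau b/(1-\theta)$.

**Proof:** Let $U'$ consist of the facilities in $U$ with $\rho_i\le b/((1-\theta)W)$. By Markov's inequality,
$$\sum_{i\in U'}u(i)y_i\ge\sum_{i\in U'}\ell_i\ge\theta W.$$
The numbers $\min\{1,m/Y\}\,y_i$ lie in $[0,1]$ and sum to at most $m$. So the $m$ largest capacities in $U'$ (all of them, if there are fewer) sum to at least $\min\{1,m/Y\}\,\theta W\ge\tau W/2$. □

**Phase 2.**

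We start from a plan that may open too many facilities, and then apply moves that each save one facility.

Put $m_v=1$ if $Y_v<3/2$, and $m_v=\max\{2,\lfloor Y_v\rfloor\}$ otherwise. Then $Y_v/m_v<3/2$. The *initial plan* serves $v$ by at most $m_v$ facilities of $U_v$, using Claim 11 with $\tau=1$. This costs at most $2b_v$ if $v$ is light, and at most $4b_v$ otherwise.

Define the *lack* $\lambda_v=\max\{0,m_v-Y_v\}$ and the *surplus* $s_v=\max\{0,Y_v-m_v\}$. The lack is positive only in two cases. If $v$ is light, then $\lambda_v<1/3$. If $3/2\le Y_v<2$, then $\lambda_v\le1/2$.

Order all pairs of centers by distance, breaking ties in a fixed way. For a light center $v$, let $\{v,\eta(v)\}$ be the first pair containing $v$. For each center $w$, list the light centers $v$ with $\eta(v)=w$ in the order of these pairs. The *partner* of the first center in the list is $w$. The partner of each later one is its predecessor.

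A light center $v$ is within distance $2R_v$ of its partner. A light center is the partner of at most two centers, and any other center is the partner of at most one.

There are two kinds of moves, and each move has a weight $\pi>0$.

- A *single move* exists at each $v$ with $3/2\le Y_v<2$. It serves $v$ by one facility of $U_v$. Its weight is $\pi=\lambda_v$.
- A *pair move* exists for a light center $v$ and its partner $w$ whenever $\lambda_v>s_w$. It serves both centers by at most $m_w$ facilities of $U_v\cup U_w$. Its weight is $\pi=\lambda_v-s_w$.

**Claim 12.** The moves can be carried out at costs $\kappa$ that satisfy $\pi\kappa\le2b_v$ for a single move, and $\pi\kappa\le2b_v+2b_w+4\lambda_vW_vR_v$ for a pair move.

**Proof:** For a single move, apply Claim 11 with $m=\tau=1$ and $\theta=Y_v/2=1-\pi/2$. For a pair move we have $\pi\le\lambda_v<1/3$, and we distinguish two cases.

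**Case 1:** $W_w\le2W_v$. Apply Claim 11 to $U_v\cup U_w$, with $m=m_w$ and $\tau=1$. Here $Y_v+Y_w\le m_w+1-\pi$. If $m_w=1$, then $\theta=1-\pi/2$ is admissible. If $m_w\ge2$, it is admissible because $3/4\le1-\pi/2$. At most $\max\{W_v,W_w\}\le2W_v$ units must first cross between $v$ and $w$. Thus
$$\kappa\le2(b_v+b_w)/\pi+2W_vd(v,w).$$

**Case 2:** $W_w>2W_v$. Move the demand of $v$ to $w$, and apply Claim 11 to $U_w$ with $m=m_w$ and $\tau=3/2$. We have
$$\max\{1,Y_w/m_w\}\le1+s_w=1+\lambda_v-\pi\le4/3-\pi,$$
so $\theta=1-3\pi/4$ is admissible. Thus
$$\kappa\le2b_w/\pi+W_vd(v,w).$$

In both cases the bound follows from $d(v,w)\le2R_v$ and $\pi\le\lambda_v$. □

Let $A=\sum_vm_v-k$. If $A\le0$ we keep the initial plan.

**Claim 13.** If $A>0$, we can find $A$ moves, no two of which share a center, whose total cost is at most the sum of $\pi\kappa$ over all moves.

**Proof:** Form a multigraph on the centers. Each pair move is an edge, and each single move is an edge to a new leaf.

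We first show that this graph is bipartite. Direct each pair move from $v$ to its partner $w$. Out-degrees are at most one, so every cycle is directed and consists of light centers. Along an edge $v\to w$ of a cycle, the pair $\{w,\eta(w)\}$ comes no later than $\{v,\eta(v)\}$. Hence all these pairs coincide, and the cycle has length 2.

The weights form a fractional matching. A light center meets at most three moves, each of weight less than $1/3$. Any other center meets at most one pair move and one single move, of total weight less than $1/3+1/2$.

A center with positive surplus is not light, so it is the partner of at most one center. Therefore the total weight is at least
$$\sum_v\lambda_v-\sum_vs_v=\sum_vm_v-\sum_vY_v\ge A.$$
Scale the weights down so that they sum to $A$. By integrality of minimum-cost flow, there is a matching with $A$ edges whose cost is at most that of this fractional matching. □

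Carry out these moves, and use the initial plan at all other centers. At most $k$ facilities are opened. None is opened twice, because the sets $U_v$ are disjoint.

To bound the cost, add the whole initial plan to the sum of $\pi\kappa$ over all moves. The coefficient of $b_v$ is at most $2+3\cdot2=8$ for a light center, and at most $4+2+2=8$ for any other center. Including Phase 1 and using Claim 10, the total cost is at most
$$8Z+8\cdot7Z+4\cdot\tfrac{14}3Z\le83Z.$$

This proves the upper bound that matches Theorem 8.

**Theorem 14.** For unweighted clients and arbitrary hard or soft capacities, any solution of (P) of cost $Z$ can be rounded in polynomial time to a 2-feasible solution with at most $k$ facilities and cost at most $83Z$. Consequently, for a fixed $\gamma\ge1$, the gap of (P) against γ-feasible solutions is bounded if and only if $\gamma\ge2$. The same is true at every fixed level of the Lasserre and Sherali–Adams hierarchies.
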